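# How Wide Must a Transformer Be to Express a Graph Filter?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bastos et al. (2022) gave a necessary condition for an attention map to equal a spectral graph filter, together with error bounds that do not involve the size of the model. We study both questions as a function of the width $W$, the number of heads times the head dimension. On weighted graphs of degree at most $\Delta$, a continuous response is learnable with zero error at a width independent of the graph if and only if it is a polynomial. For order $K$, the optimal width is $\Theta((\Delta-1)^{\lceil K/2\rceil})$, roughly the square root of the receptive field. We also characterize the responses available to a single head, which needs dimension $\Theta_\Delta((\Delta-1)^K)$. For general responses on random regular graphs, a transformer block of width $W$ has the accuracy of a polynomial filter of order $2\log_{\Delta-1}W+O(1)$. The lower bound allows arbitrary positional encodings, signal-dependent attention and a nonlinear read-out.

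## 1 Introduction

Spectral graph neural networks (GNNs) process a signal by rescaling its Laplacian frequencies (Defferrard et al., 2016). Transformers (Vaswani et al., 2017) average it with attention weights. Both operations can be written as convolution supports (Balcilar et al., 2021), and Bastos et al. (2022) used this to measure the Frobenius distance from attention maps to a filter with responses $f_1,\dots,f_n$. Their Theorem 4.1 states that zero error requires response $1$ at frequency zero and $|f_i|\le1$ elsewhere. Their Theorem 4.2 places the least error between $\min_i|f_i-1|$ and $(\sum_i(f_i-1)^2)^{1/2}$.

**Motivation:** That condition is not sufficient. The lower bound vanishes for every response that passes frequency zero, while the upper bound is typically of order $\sqrt n$. Neither depends on the head dimension, and neither covers several heads combined with signs. It therefore remains to determine which filters attention can express, and at what cost.

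**Contributions:** We strengthen both theorems for a single attention map and extend them to many heads.

- We replace the necessary condition by a characterization on bounded-degree graphs. For many heads, we find the optimal width up to absolute constants (Theorem 4.1).
- For every graph and response, we determine the least squared error of one head of dimension $d$ to within $O(n/d)$, and show that this order is optimal (Theorem 4.2).
- For a full transformer block on random regular graphs, we prove matching error bounds for each individual response (Theorem 4.3).
- We deduce that even an ideal low-pass filter needs width exponential in the inverse mean squared error, and we compute the exponent (Corollary 6.1).

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 states the main results, Section 5 gives the construction, and Section 6 treats standard filters. Section 7 concludes. All proofs are in the appendix.

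## 2 Related Work

**Transformers in the Spectral Domain:** The closest work is Bastos et al. (2022). Wang et al. (2022) prove a low-pass property of repeated attention. Bo et al. (2023) and Choi et al. (2024) obtain richer responses by changing the architecture. Duvvuri et al. (2026) count heads for polynomial filters, using softmax-free attention and $n$-dimensional encodings.

**Width of Attention:** Cordonnier et al. (2020) express image convolution with quadratic logits and one head per kernel position. Likhosherstov et al. (2021) approximate sparse attention matrices in dimension logarithmic in $n$. Sanford et al. (2023) average over $s$ tokens in dimension $O(s)$ using cyclic polytopes, and prove lower bounds by communicating partial softmax sums. We use both ideas. These constructions pay for every nonzero entry of a row, which means width of order $(\Delta-1)^K$ or more for a filter of order $K$. Yehudai et al. (2025) bound the width for algorithmic graph tasks, and Adler (2025) shows an advantage of many heads for edge recognition. Our lower bounds allow all node encodings to be optimized for the given graph.

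**Combinatorial Tools:** We use the spiky matrices of Hambardzumyan et al. (2026). Meeting at an intermediate node is the idea of 2-hop labels (Cohen et al., 2003). Lemma 5.1 combines the majority replication of Upfal and Wigderson (1987) with the multiplication of polynomial shares of Ben-Or et al. (1988). Our hard graphs, made of trees joined in pairs, are in the spirit of the distance-labeling bounds of Gavoille et al. (2004). Bounding dimension by counting sign patterns goes back to Alon et al. (1985).

## 3 Preliminaries and Problem Definition

**Graphs and Filters:** Graphs are undirected, with $n$ nodes, non-negative weights, positive weighted degrees and possibly loops. The Laplacian is $L=I-D^{-1/2}AD^{-1/2}$, with eigenvalues $\lambda_i\in[0,2]$. A response $f:[0,2]\to\mathbb R$ has convolution support $C_g=f(L)$, and $f_i=f(\lambda_i)$.

The *degree* of a node counts its neighbors other than itself. Throughout, $\Delta\ge3$ and $b=\Delta-1$. If degrees are at most $\Delta$, a ball of radius $m$ has at most $3b^m$ nodes.

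Let $\mathcal G_\Delta$ be the class of graphs with degrees at most $\Delta$ and $D=I$. Here $L=I-A$ is both the normalized and the combinatorial Laplacian. After rescaling the weights and adding loops, every combinatorial Laplacian of degree at most $\Delta$ arises in this way.

**Maps and Layers:** Let $\mathcal A_d$ be the closure of the set of row-softmax matrices with logits $\langle\mathbf q_i,\mathbf k_j\rangle$, where $\mathbf q_i,\mathbf k_j\in\mathbb R^d$ are arbitrary. This covers all node features and absolute positional encodings. A *layer* is a support

$$C_t=w_0I+\sum_{h=1}^Hw_hP_h,\qquad P_h\in\mathcal A_d,\quad w_h\in\mathbb R.$$

Its *width* is $Hd$, its *gain* is $\sum_{h\ge1}|w_h|$, and its error is $\|C_t-C_g\|_F$.

**Blocks:** A *block* of width $Hd$ acts on a signal $x\in\{\pm1\}^n$. In each of $H$ softmax heads, node $j$ has a query and a key in $\mathbb R^d$ and a value in $[-1,1]^d$. All three are arbitrary functions of $(j,x_j)$. Node $i$ outputs $y_i=\psi_i(x_i,\mathbf o_i)$, where $\mathbf o_i\in[-1,1]^{Hd}$ collects its head outputs. The gain is the largest Lipschitz constant of the maps $\psi_i(\pm1,\cdot)$ in the maximum norm. Every part of the block may depend on the graph.

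The error of a block is $(\mathbb E\|y-C_gx\|^2)^{1/2}$ for uniform $x$. Each layer is a limit of blocks of the same width and gain, and the two notions of error agree for it.

**Problem Definition:** Let $W^*(f,\Delta)$ be the least $W$ such that, for every graph in $\mathcal G_\Delta$, the matrix $f(L)$ is a limit of layers of width at most $W$. Let $d^*(f,\Delta)$ be the least $d$ such that $f(L)\in\mathcal A_d$ for every such graph. We seek these two quantities, and the least error at smaller sizes.

## 4 Theoretical Foundations

We start with two families of supports available to one head. A matrix is *spiky* if $M_{ij}=\alpha_i\alpha'_j\,\mathbb 1[a_i=a'_j]$ for real numbers $\alpha_i,\alpha'_j$ and integer labels $a_i,a'_j$. Part (i) below is a weighted form of the construction of Sanford et al. (2023).

**Lemma 4.1.** *(i) A stochastic matrix with at most $s$ nonzero entries per row lies in $\mathcal A_{2s}$.*

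*(ii) Let $M\ge0$ be spiky, let $w$ exceed its row sums, and fix a node $o$. There is $P\in\mathcal A_3$ such that $wP$ and $M$ agree outside column $o$.*

The first theorem identifies the responses that are learnable with zero error. It places no bound on any parameter.

**Theorem 4.1.** *Let $f$ be continuous and not constant.*

*(a) For each $\Delta\ge3$, $W^*(f,\Delta)$ is finite if and only if $f$ is a polynomial. If $f$ has degree $K$, then*

$$\tfrac13\,b^{\lceil K/2\rceil}\le W^*(f,\Delta)\le4000\,b^{\lceil K/2\rceil}.$$

*(b) $d^*(f,\Delta)$ is finite for all $\Delta\ge3$ if and only if $f(\lambda)=\sum_{k=0}^Ka_k(1-\lambda)^k$ for some $K$, with $a_k\ge0$ and $\sum_ka_k=1$. In that case, if $a_K>0$,*

$$\tfrac16\,b^{K-1}\le d^*(f,\Delta)\le6\,b^K.$$

Thus the low-pass restriction is specific to a single head. With many heads, high-pass and low-pass polynomials of equal order have the same cost up to constants. Even when one head suffices, many heads save a square root in width at fixed $\Delta$.

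We next consider nonzero error for one map. Let $E_d$ be the distance from $C_g$ to $\mathcal A_d$, and let $E_\infty$ be its distance to all stochastic matrices. The classical formula for projection onto a simplex gives

$$E_\infty^2=\sum_{i,j}\min\{(C_g)_{ij},\tau_i\}^2,\qquad\text{where }\sum_j\big((C_g)_{ij}-\tau_i\big)_+=1.$$

**Theorem 4.2.** *For every graph, every response and every $d\ge2$,*

$$\min_i(f_i-1)^2\le E_\infty^2\le E_d^2\le E_\infty^2+\frac{\min\{n,\ \sum_i(f_i-1)^2-E_\infty^2\}}{\lfloor d/2\rfloor}.$$

*For each $d$ there are arbitrarily large regular graphs on which $f(\lambda)=1-\lambda$ has $E_\infty=0$ and $E_d^2\ge n/(3000d)$.*

This implies both bounds of Bastos et al. for attention maps. Their Theorem 4.2 also asserts $E_\infty\le\max_i|f_i-1|$, but its derivation omits non-negativity and the assertion fails. On a connected regular graph, take response $1$ at frequency zero and $-1$ elsewhere. Then $C_g=\frac2n\mathbf1\mathbf1^T-I$, and its diagonal gives $E_\infty^2\ge n(1-2/n)^2>4$ for $n\ge8$.

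For blocks, we expand the response in the natural basis of the $\Delta$-regular tree. Let $\mu$ be the spectral measure of its Laplacian, the Kesten–McKay law. Put $N_0=1$ and $N_k=\Delta b^{k-1}$ for $k\ge1$. Let $\varphi_k$ be the polynomial of degree $k$ for which

$$\varphi_k(L)_{ij}=N_k^{-1/2}\,\mathbb 1[\operatorname{dist}(i,j)=k]$$

on the tree. These polynomials form an orthonormal basis of $L^2(\mu)$. Write $\hat f_k=\int f\varphi_k\,d\mu$.

**Theorem 4.3.** *Fix $\Delta\ge3$, $W\ge4000$, $\beta>0$, and a bounded response $f$ with finitely many discontinuities. On a uniformly random simple $\Delta$-regular graph with $n$ nodes, let $\mathcal E$ be the infimum of the error over blocks of width at most $W$ and gain at most $n^\beta$. Then*

$$\sum_{k\ge1}\hat f_k^2\Big(1-\frac{700(1+\beta)W}{b^{\lceil k/2\rceil}}\Big)_+-o(1)\ \le\ \frac{\mathcal E^2}{n}\ \le\sum_{k>2\lfloor\log_b(W/4000)\rfloor}\hat f_k^2+o(1),\tag{1}$$

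*where $o(1)\to0$ in probability as $n\to\infty$. A layer attains the upper bound. The lower bound holds for all $W\ge1$ and $\beta\ge0$.*

The best polynomial filter of order $K$ has limiting squared error $e_K=\sum_{k>K}\hat f_k^2$ per node. Both sums in (1) therefore lie between $\frac12e_{K_+}$ and $e_{K_-}$, where $K_\pm=2\log_bW+O_\beta(1)$ do not depend on $f$.

## 5 Midpoint Attention

### 5.1 Architecture Motivation

Two nodes within distance $2m$ have a common node within distance $m$ of both. Hence a query need not name all the keys that it reads. Queries and keys can each name their $O(b^m)$ possible midpoints, and a head can test whether two names agree. The difficulty is to schedule these tests in $O(b^m)$ heads so that every contribution has exactly the right weight.

### 5.2 Preliminaries for Architecture Design

The next lemma supplies the schedule.

**Lemma 5.1.** *Let $B,B'\in\mathbb R^{n\times n'}$ have at most $s$ nonzero entries in each row and column. Then $BB'^T$ is a sum of $100s$ spiky matrices. Each summand has at most $s$ nonzero entries per row, of size $O(\max|B_{iu}|\cdot\max|B'_{ju}|)$.*

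Every layer has constant row sums. The orthogonal projection of a matrix $M$ onto the matrices with constant row sums is

$$M^\circ=M-\tfrac1n(r-\bar r\mathbf1)\mathbf1^T,$$

where $r=M\mathbf1$ has mean $\bar r$. We have $\|C_g-C_g^\circ\|_F\le\max_i|f_i|$, and $C_g^\circ=C_g$ on $\mathcal G_\Delta$.

### 5.3 Architecture

The layer for a polynomial $p$ of degree at most $2m$ is built in three steps.

**1. Factorization:** Write $p=\lambda^mp_1+p_0$ with $\deg p_0,\deg p_1\le m$. Then $p(L)=BB'^T$, where $B=[p_1(L)\ \ p_0(L)]$ and $B'=[L^m\ \ I]$.

**2. Matching Heads:** Apply Lemma 5.1. Realize the positive and negative parts of each summand by Lemma 4.1(ii), always with the same node $o$.

**3. Correction Heads:** Use three more heads to repair column $o$.

**Theorem 5.1.** *Let the graph have degrees at most $\Delta$, with arbitrary weighted degrees, and let $\deg p\le2m$. Then $p(L)^\circ$ is a layer with at most $1200b^m+3$ heads of dimension $3$. Its gain is bounded in terms of $p,m,\Delta$. Consequently, for every response and every $W\ge4000b^m$, the infimum $E$ of the error over layers of width at most $W$ satisfies*

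$$0\le E^2-\|C_g-C_g^\circ\|_F^2\le\min_{\deg p\le2m}\sum_i\big(f_i-p(\lambda_i)\big)^2.$$

**Limitations:** The results concern one layer or block, without graph-dependent masks or pairwise logit biases. The construction uses real-valued encodings computed from the graph, and we make no claim about training. Theorem 4.3 assumes polynomial gain and takes $n\to\infty$ at fixed width. The absolute constants are not optimized.

## 6 Results for Standard Filters

Parametrize the support of $\mu$ by $1-\lambda=(2\sqrt b/\Delta)\cos\theta$ with $\theta\in[0,\pi]$. Then $d\mu=\omega(\theta)\,d\theta$, where

$$\omega(\theta)=\frac{2\Delta b\sin^2\theta}{\pi(\Delta^2-4b\cos^2\theta)}.$$

**Corollary 6.1.** *Let $W\to\infty$ with all other parameters fixed.*

*(i) For the ideal low-pass filter with cutoff $\theta_c\in(0,\pi)$, both sums in (1) equal*

$$\frac{\omega(\theta_c)}{2\pi\log_bW}+O\big((\log W)^{-2}\big).$$

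*(ii) For an integer $r\ge1$, the supremum of either sum over the unit ball of $C^r[0,2]$ is $\Theta((\log W)^{-2r})$.*

For example, passing the frequencies $\lambda\le1$ with limiting mean squared error $\varepsilon$ per node takes width

$$W=\Theta\big(b^{\,b/(\pi^2\Delta\varepsilon)}\big).$$

A polynomial filter of order $O(1/\varepsilon)$ reaches the same error. This exponential gap supports attaching a spectral module to attention, as in the FeTA model of Bastos et al., even for low-pass targets.

## 7 Future Directions and Conclusion

The spectral expressiveness of one transformer block is governed by its width. Many heads remove the low-pass restriction, and every two further orders of the filter multiply the required width by $\Delta-1$, up to an overall constant.

**What's Next?** 1) How does the attainable order grow with depth? 2) Can the gain assumption in Theorem 4.3 be removed? 3) Does the quadratic gap between one head and many persist at a fixed positive error?

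## A Appendix

The proofs follow the order of the statements. Theorem 5.1 relies only on Lemmas 4.1 and 5.1. Theorem 4.3 does not rely on Theorems 4.1 and 4.2.

### A.1 Proof of Lemma 4.1

(i) Take $\mathbf k_j=(j,j^2,\dots,j^{2s})$. Up to a row constant, any polynomial in $j$ of degree at most $2s$ is then a row of logits. Let $S_i$ be the support of row $i$, and let $g_i$, of degree less than $s$, interpolate the logarithms of its nonzero entries. Use the logits $g_i(j)-\tau\prod_{l\in S_i}(j-l)^2$ and let $\tau\to\infty$.

(ii) Replace the factors by their absolute values. By giving fresh labels to rows and columns whose factor is zero, we may assume $\alpha_i,\alpha'_j>0$. Put $\rho_i=w-\sum_{j\ne o}M_{ij}>0$, and set

$$\mathbf q_i=\big(2\tau a_i,\ 1,\ \tau a_i^2+\log(\rho_i/\alpha_i)\big),\qquad \mathbf k_j=\big(a'_j,\ \log\alpha'_j-\tau (a'_j)^2,\ 0\big)\quad(j\ne o),$$

with $\mathbf k_o=(0,0,1)$. Row $i$ is proportional to $\alpha_i\alpha'_je^{-\tau(a_i-a'_j)^2}$ at $j\ne o$ and to $\rho_i$ at $o$. As $\tau\to\infty$, these numbers tend to $M_{ij}$ and $\rho_i$, which sum to $w$. ∎

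### A.2 Proof of Theorem 4.1(a)

The upper bound follows from Theorem 5.1 with $m=\lceil K/2\rceil$. Both lower bounds use a dimension count.

**Lemma A.1.** *Let $S,S'$ be disjoint sets of nodes. Consider the $S\times S'$ submatrices of limits of layers of width at most $W$. If their image under a linear map to $\mathbb R^M$ has nonempty interior, then $M\le W(2|S|+|S'|)$.*

*Proof.* With finite logits, the entries have the form $\sum_hg_i^h\exp\langle\mathbf q_i^h,\mathbf k_j^h\rangle$, where $g_i^h$ absorbs $w_h$ and the softmax denominator. For each of the finitely many pairs $(H,d)$, this map has at most $W(2|S|+|S'|)$ real parameters. It is definable in the real exponential field, which is o-minimal (Wilkie, 1996). In an o-minimal structure, definable images, finite unions and closures do not increase dimension, and a definable subset of $\mathbb R^M$ with interior has dimension $M$ (van den Dries, 1998, Chapter 4). ∎

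**Polynomial responses.** Let $m=\lceil K/2\rceil$ and $N=b^m$. Take $N$ left and $N$ right complete $b$-ary trees of depth $m-1$, with roots $u_i$ and $v_j$. Each leaf can accept $b$ further edges, so each tree can accept $N$. Join every left tree to every right tree by a connector between leaves. The connector is one edge if $K$ is odd and a path of two edges if $K$ is even.

Give one edge of connector $(i,j)$ the weight $t_{ij}\in(0,1/\Delta)$. Give all other edges weight $1/\Delta$, and add loops to make $D=I$.

The roots $u_i$ and $v_j$ are at distance $K$, and their unique shortest path uses connector $(i,j)$. Only the leading term of $f$ contributes to this entry, so $f(L)_{u_iv_j}=c\,t_{ij}$ for a constant $c\ne0$. These submatrices fill an open set. Lemma A.1 gives $N^2\le3NW^*$.

**Other responses.** Suppose $f$ is not a polynomial. We show that $W^*\ge N/4$ for every power of two $N\ge2$, using graphs of degree three.

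*The graph.* Take $N$ left and $N$ right complete binary trees with $N$ leaves each, rooted at $u_i$ and $v_j$. Give right edges weight $1/4$ and left edges weight $\alpha\le1/4$. Join a new node $z_{ij}$ to leaf $j$ of left tree $i$ with weight $\epsilon t_{ij}$, and to leaf $i$ of right tree $j$ with weight $\epsilon$. Here $t\in[1,3]^{N\times N}$.

Now take two copies of this graph. Join the two copies of each $v_j$ with weight $1/4$, and those of each $z_{ij}$ with weight $\xi/2$, where $\xi\in(0,2)$. For small $\epsilon$, adding loops gives a member of $\mathcal G_3\subset\mathcal G_\Delta$.

On vectors that change sign when the copies are swapped, $L$ acts as

$$L_\epsilon=L_0+\epsilon\Gamma(t),\qquad L_0=L_1\oplus\xi I\oplus L_2.$$

Here $L_1$ is the combinatorial Laplacian of the left forest, $L_2$ is that of the right forest plus $1/2$ at each root, and $\Gamma(t)$ is that of the edges from the $z_{ij}$ to the leaves, with weights $t_{ij}$ and $1$. The matrix $(f(L_\epsilon)_{u_iv_j})$ is the difference of the two halves of an off-diagonal $N\times2N$ submatrix of $f(L)$.

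Since $L_2$ is positive definite, we can fix $\alpha>0$ so small that $L_1$ and $L_2$ have disjoint spectra. We take $\xi$ outside both spectra. The estimates below are uniform in $t$ as $\epsilon\to0$.

*Reduction to a polynomial.* Let $\phi=(\phi_1,\phi_z,\phi_2)$ be a unit eigenvector of $L_\epsilon$. Its eigenvalue is within $O(\epsilon)$ of the spectrum of one block, and is bounded away from the other two spectra. By the eigenvalue equation, each of those other two components is $O(\epsilon)$ times the norm of the adjacent components.

If the near block is the middle one, then $\|\phi_1\|,\|\phi_2\|=O(\epsilon)$. If it is the left one, then $\|\phi_z\|=O(\epsilon)$ and hence $\|\phi_2\|=O(\epsilon^2)$. The right block is symmetric. In every case $\phi(u_i)\phi(v_j)=O(\epsilon^2)$.

Let $g$ be a polynomial equal to $f$ on the spectrum of $L_0$. By continuity, $f-g=o(1)$ on the spectrum of $L_\epsilon$. Thus $(f-g)(L_\epsilon)_{u_iv_j}=o(\epsilon^2)$.

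*The leading term.* Let $r_\lambda$ and $r'_\nu$ be the root-to-leaf entries, within one tree, of the spectral projections of $L_1$ and $L_2$. By symmetry they do not depend on the tree or the leaf. In the expansion of $g(L_0+\epsilon\Gamma)_{u_iv_j}$, orders zero and one vanish, and order two must pass through $z_{ij}$. The second divided difference of a monomial is a complete homogeneous symmetric polynomial, so

$$f(L_\epsilon)_{u_iv_j}=\epsilon^2\big(c(\xi)\,t_{ij}+o(1)\big),\qquad c(\xi)=\sum_{\lambda,\nu}r_\lambda r'_\nu\,f[\lambda,\xi,\nu].\tag{2}$$

Put $R_1(\xi)=\sum_\lambda r_\lambda/(\xi-\lambda)$, and define $R_2$ likewise. These are root-to-leaf entries of resolvents. On vectors that are constant on the levels of a tree, $L_1$ and $L_2$ act as tridiagonal matrices with nonzero off-diagonal entries. Cramer's rule for the corner entry shows that $1/R_1$ and $1/R_2$ are polynomials. They vanish at every $\lambda$ with $r_\lambda\ne0$ and every $\nu$ with $r'_\nu\ne0$, respectively.

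Let $\ell_{\lambda\nu}$ be the affine interpolant of $f$ at $\lambda$ and $\nu$. Then

$$f[\lambda,\xi,\nu]=\frac{f(\xi)-\ell_{\lambda\nu}(\xi)}{(\xi-\lambda)(\xi-\nu)}.$$

Hence $c=R_1R_2\,(f-h)$, where

$$h(\xi)=\sum_{\lambda,\nu}\frac{r_\lambda r'_\nu\,\ell_{\lambda\nu}(\xi)}{(\xi-\lambda)R_1(\xi)\,(\xi-\nu)R_2(\xi)}$$

is a polynomial. As $f$ is continuous and not a polynomial, some admissible $\xi$ has $c(\xi)\ne0$. Fix this $\xi$.

*An open set.* Let $\Phi(t)=(f(L_\epsilon)_{u_iv_j})/(\epsilon^2c(\xi))$. By (2), for small $\epsilon$ this continuous map is within $1/2$ of the identity in the maximum norm. For $y\in[3/2,5/2]^{N\times N}$, the map $t\mapsto y+t-\Phi(t)$ sends $[1,3]^{N\times N}$ into itself. Brouwer's theorem gives $t$ with $\Phi(t)=y$. Lemma A.1 now gives $N^2\le4NW^*$. ∎

### A.3 Proof of Theorem 4.1(b)

**Characterization.** If $f$ has the stated form, then $f(L)=\sum_ka_kA^k$ is stochastic with at most $3b^K$ nonzero entries per row. Lemma 4.1(i) gives $d^*\le6b^K$.

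Conversely, suppose $d^*$ is finite for all $\Delta$. By part (a), $f=\sum_{k\le K}a_k(1-\lambda)^k$ with real $a_k$. The row sums give $\sum_ka_k=1$. Take a $\Delta$-regular graph of girth greater than $2K+2$ (Erdős and Sachs, 1963), with edge weights $1/\Delta$, and nodes $i,j$ at distance $k\le K$. A walk between them of length $l\le K$ has $l=k+2r$, with exactly $r$ steps leading away from $j$. There are at most $2^l\Delta^r$ such walks. Therefore

$$0\le\Delta^kf(L)_{ij}=a_k+O(1/\Delta),$$

and letting $\Delta\to\infty$ gives $a_k\ge0$.

**Lower bound.** The case $K=1$ is trivial, so let $K\ge2$. Use the same graph with variable edge weights $t_e\in(0,1/\Delta)$ and loops making $D=I$. For each unoriented path $\pi$ with $K-1$ edges, choose an order $(i,j)$ of its ends. There are $M=n\Delta b^{K-2}/2$ such paths.

The only walks of length at most $K$ from $i$ to $j$ are $\pi$ and $\pi$ with one loop inserted. Hence

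$$f(L)_{ij}=\ell_\pi(t)\prod_{e\in\pi}t_e,\qquad \ell_\pi(t)=a_{K-1}+a_K\sum_{v\in\pi}\Big(1-\sum_{e\ni v}t_e\Big)>0.$$

The coefficient of $t_e$ in $\ell_\pi$ is $-2a_K$ on $\pi$, is $-a_K$ on the other edges meeting $\pi$, and is zero elsewhere. So the complex hyperplanes $\{\ell_\pi=0\}$ are distinct from each other and from the coordinate hyperplanes.

Suppose that $f(L)\in\mathcal A_d$ for all $t$, and that $M>n(2d+1)$. The logarithms of the entries of an attention map have the form $\langle\mathbf q_i,\mathbf k_j\rangle-c_i$. These are polynomials in $n(2d+1)$ variables, so the $M$ chosen ones satisfy a nonzero polynomial relation $\Psi$. The relation passes to limits. Thus $\Psi(z(t))=0$ for all $t$, where

$$z_\pi(t)=\log\ell_\pi(t)+\sum_{e\in\pi}\log t_e.$$

Continue this identity analytically in the complement of all these hyperplanes, which is connected. A loop that winds once around $\{\ell_\pi=0\}$, and around no other hyperplane, adds one period of the logarithm to $z_\pi$ and leaves the other coordinates unchanged. Repeating such loops shows that $\Psi$ vanishes on a product of $M$ infinite sets. Hence $\Psi=0$, a contradiction. Therefore $3d\ge2d+1\ge M/n\ge b^{K-1}/2$. ∎

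### A.4 Proof of Theorem 4.2

For stochastic $P$ we have

$$\|C_g-P\|_F\ge\|(C_g-I)\mathbf1\|/\sqrt n\ge\min_i|f_i-1|.$$

Every member of $\mathcal A_d$ is stochastic, so both lower bounds follow.

For the upper bound we analyze the sparse projection of Kyrillidis et al. (2013). Let $c$ be row $i$ of $C_g$, and let $p=(c-\tau_i)_+$. The entries of $c-p$ are at most $\tau_i$, with equality on the support of $p$. Hence every probability vector $a$ satisfies

$$\|c-a\|^2\ge\|c-p\|^2+\|p-a\|^2,\tag{3}$$

with equality if $a$ is supported within the support of $p$.

List the entries of $p$ as $p_1\ge p_2\ge\cdots$, padded with zeros, and put $t_s=\sum_{j>s}p_j$. Keep the $s$ largest entries and add $t_s/s$ to each. By the equality case of (3), the resulting probability vector has excess squared error

$$\eta_s=t_s^2/s+\sum_{j>s}p_j^2.$$

Since $t_1\ge t_s+(s-1)p_s$ and $p_st_s\ge\sum_{j>s}p_j^2$, we have $t_1^2\ge t_s^2+(s-1)\sum_{j>s}p_j^2$. It follows that $s\eta_s\le\eta_1$.

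Now $\eta_1=1-2p_1+\|p\|^2\le1$ is the squared distance from $p$ to the nearest vertex of the simplex. By (3), it is also at most $\|c-e_i\|^2-\|c-p\|^2$, where $e_i$ is row $i$ of $I$. Sum both estimates over the rows, use $\|C_g-I\|_F^2=\sum_i(f_i-1)^2$, and apply Lemma 4.1(i) with $s=\lfloor d/2\rfloor$.

Finally, $f=1-\lambda$ has $\hat f_1^2=1/\Delta$ and $E_\infty=0$ on regular graphs. Apply the lower bound of Theorem 4.3 with $W=d$, $\beta=0$ and $b=1400d$. It gives $E_d^2/n\ge1/(2800d+2)-o(1)$. ∎

### A.5 Proof of Theorem 4.3

We use three standard facts for fixed $\Delta$ and even $\Delta n$ (Bollobás, 1980; McKay, 1981).

1. The number of simple $\Delta$-regular graphs on $[n]$ is $n^{\Delta n/2}e^{O(n)}$.
2. For fixed $R$, with probability tending to one, all but $o(n)$ balls of radius $R$ are trees.
3. The empirical spectral measure tends weakly to $\mu$ in probability. As $\mu$ has no atoms, $\|g(L)\|_F^2/n\to\int g^2d\mu$ in probability for every bounded $g$ with finitely many discontinuities.

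For the upper bound, apply Theorem 5.1 to $p=\sum_{k\le2m}\hat f_k\varphi_k$ with $m=\lfloor\log_b(W/4000)\rfloor$. The gain is bounded independently of $n$. Now apply fact 3 to $f-p$.

For the lower bound, fix $\eta,M>0$. Call a block *admissible* if it has width at most $W$, gain at most $n^\beta$, and $|\psi_i|\le M$. Call a pair $(i,j)$ with $i\ne j$ *strong* if $|\mathbb E\,y_ix_j|\ge\eta$. Implied constants may depend on all fixed parameters.

We first show that the strong pairs inside a small set of nodes have a short description. We then show that many strong pairs at distance $k$ would give too short a description of the graph.

**Lemma A.2.** *For each $S\subset[n]$ there is a family of at most $n^{14(1+\beta)W|S|}e^{O(n)}$ lists, each of $O(n\log n)$ pairs, such that for every admissible block, one list contains all strong pairs in $S\times S$.*

*Proof.* Let $N=|S|\ge2$, since smaller sets contain no strong pair. Put $\delta=1/\lceil6n^{1+\beta}/\eta\rceil$, and call the $2N$ elements of $S\times\{\pm1\}$ *tokens*. The *record* of a block consists of:

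- the pair $(H,d)$;
- the values of all tokens, rounded toward zero to multiples of $\delta$;
- the signs of $\langle\mathbf q_u^h,\mathbf k_v^h-\mathbf k_{v'}^h\rangle-\log(l\delta)$, for all heads $h$, all tokens $u,v,v'$, and all integers $1\le l\le1/\delta$.

By Warren's bound (Warren, 1968; Alon, 1995), $J\ge r$ real polynomials of degree at most two in $r$ variables have at most $(16eJ/r)^r$ sign patterns, zeros included. Here $J=8HN^3/\delta$ and $r=4NHd$, so $J\ge r$ for large $n$. The number of records is therefore at most

$$O(n^{3+\beta})^{4NW}\cdot O(n^{1+\beta})^{2NW}\le n^{14(1+\beta)WN}e^{O(n)}.$$

Fix $i\in S$ and a head. The record and the restricted signal $x_S$ determine the first node $j^*\in S$ whose logit $z_{j^*}$ in row $i$ is largest within $S$. For $j\in S$, they also determine the number $a_j=\exp(z_j-z_{j^*})\in(0,1]$ rounded down to a multiple $\tilde a_j$ of $\delta$, and the rounded value $\tilde{\mathbf v}_j$. Let $Z_i$ consist of $x_i$ and, for every head,

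$$j^*,\qquad x_{j^*},\qquad\sum_{j\in S}\tilde a_j,\qquad\sum_{j\in S}\tilde a_j\tilde{\mathbf v}_j.$$

Then $Z_i$ is a function of $x_S$, this function is determined by the record, and it takes $n^{O(1)}$ values. Pinsker's inequality and the independence of the $x_j$ give

$$\tfrac12\sum_{j\in S}\big\|\mathbb E[x_j\mid Z_i]\big\|_2^2\le\sum_{j\in S}I(x_j;Z_i)\le I(x_S;Z_i)=O(\log n).$$

Define the list of the record to consist of the pairs $(i,j)\in S\times S$ with $\|\mathbb E[x_j\mid Z_i]\|_2\ge\eta/(2M)$. It has $O(n\log n)$ members.

To see that it contains the strong pairs, write each head output as a ratio, with numerator and denominator divided by $\exp z_{j^*}$. Replace the sums over $S$ by their rounded versions, and keep the sums over $S^c$ exact. Each coordinate of the numerator changes by at most $2n\delta$. The denominator changes by at most $n\delta$, and remains at least one because $\tilde a_{j^*}=1$. So the head output stays in $[-1,1]^d$ and moves by at most $3n\delta$ in the maximum norm.

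The resulting output $\tilde y_i$ satisfies $|\tilde y_i-y_i|\le3n^{1+\beta}\delta\le\eta/2$. It is a function of $(Z_i,x_{S^c})$, and $x_{S^c}$ is independent of $x_S$. Hence a strong pair in $S\times S$ satisfies

$$\eta/2\le|\mathbb E\,\tilde y_ix_j|=\big|\mathbb E\big[\tilde y_i\,\mathbb E[x_j\mid Z_i]\big]\big|\le M\big\|\mathbb E[x_j\mid Z_i]\big\|_2.\qquad∎$$

**Lemma A.3.** *Fix $k\ge1$, and put $m=\lfloor k/2\rfloor$ and $\gamma_k=700(1+\beta)Wb^m$. With probability tending to one, every admissible block has fewer than $\gamma_kn$ strong pairs at distance $k$.*

*Proof.* We count the graphs for which some block violates the claim. In such a graph, keep one strong orientation of each of these pairs, which leaves at least $\gamma_kn/2$ pairs. Fix a shortest path $i=v_0,\dots,v_k=j$ for each. Its *centers* are $v_m$ and $v_{k-m}$, which coincide when $k$ is even. Its *marked edge* is $v_mv_{m+1}$.

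Call the pair *good* for $S$ if $i,j\in S$ and no other node of $S$ lies within distance $m$ of a center. On a good path, the centers are exactly the nodes at distance $m$ from $S$, since all other nodes are closer. Moreover, the ends are exactly the nodes of $S$ within distance $m$ of a center.

A marked edge contains the centers of its path. If the marked edge of a good path lay on a second good path, the two paths would have the same centers, and hence the same ends. So after we delete the marked edges of all good pairs, each good path has lost only its own marked edge. In particular, the number $g$ of good pairs is at most $\Delta n/2$.

Put each node in $S$ independently with probability $\rho=1/(12b^m)$. At most $6b^m$ nodes lie within distance $m$ of the centers, so each pair is good with probability at least $\rho^2/2$. Thus

$$\mathbb E\big[g-14(1+\beta)W|S|\big]\ge\rho n(1+\beta)W\big(\tfrac{700}{48}-14\big)\ge\rho n/2.$$

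Fix $S$ with $g-14(1+\beta)W|S|\ge\rho n/2$. The graph is determined by the following data.

1. The set $S$ and the number $g$, with $e^{O(n)}$ choices.
2. A list from Lemma A.2, with $n^{14(1+\beta)W|S|}e^{O(n)}$ choices. The family of lists does not depend on the graph.
3. The $g$ good pairs within that list, with $(\log n)^{O(n)}$ choices.
4. The $t=\Delta n/2-g$ undeleted edges, with at most $\binom{n^2}{t}\le n^te^n$ choices.
5. The deleted edges, with $e^{O(n)}$ choices. Indeed, the marked edge of $(i,j)$ has one end within distance $k$ of $i$ and the other within distance $k$ of $j$, measured in the graph of undeleted edges.

The number of violating graphs is therefore at most $n^{\Delta n/2-\rho n/2+o(n)}$. By fact 1, this is a vanishing fraction of all regular graphs. ∎

**Completion of the proof.** Fix $R$ and let $p=\sum_{k\le R}\hat f_k\varphi_k$. The rows of $L$ have $\ell_1$ norm $2$, so $|(p(L)x)_i|\le M$ for a constant $M$ independent of $n$. Given any block of the allowed width and gain, clip its read-outs to $[-M,M]$. This makes it admissible and does not increase its error against $p(L)$. For the clipped block, Bessel's inequality gives

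$$\mathbb E\|y-p(L)x\|^2\ge\sum_{i,j}\big(\mathbb E\,y_ix_j-p(L)_{ij}\big)^2.$$

By fact 2, for each $1\le k\le R$ there are $(N_k-o(1))n$ ordered pairs at distance $k$ with $p(L)_{ij}=\hat f_kN_k^{-1/2}$. By Lemma A.3, fewer than $\gamma_kn$ of them are strong. Hence, with probability tending to one and simultaneously for all blocks,

$$\frac1n\mathbb E\|y-p(L)x\|^2\ge\sum_{k=1}^R(N_k-\gamma_k)_+\big(|\hat f_k|N_k^{-1/2}-\eta\big)_+^2-o(1).$$

Since $N_k\ge b^k$, we have $\gamma_k/N_k\le700(1+\beta)Wb^{-\lceil k/2\rceil}$. The errors of the original block against $p(L)$ and $f(L)$ differ by at most $\|(f-p)(L)\|_F$. By fact 3, this is $\sqrt n\,\big((\sum_{k>R}\hat f_k^2)^{1/2}+o(1)\big)$. Let $n\to\infty$, then $\eta\to0$, then $R\to\infty$. ∎

### A.6 Proof of Lemma 5.1

Call the column indices *hubs*. Create five banks of $20s$ slots each. Every hub chooses one slot in each bank, uniformly and independently. Call a row of $B$ or $B'$ *bad* if, for some $t$, some $t$ hubs in its support occupy fewer than $3t$ slots.

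This requires $t\ge2$. It also requires at least $2t+1$ of their $5t$ choices to repeat an earlier one, and each repeat has conditional probability at most $t/(20s)$. Since $32e/400<1/4$, a row is bad with probability at most

$$\sum_{t=2}^s\Big(\frac{es}t\Big)^t2^{5t}\Big(\frac t{20s}\Big)^{2t+1}\le\frac1{20}\sum_{t=2}^s4^{-t}\Big(\frac ts\Big)^{t+1}\le\frac1{20s^3}\sum_{t\ge2}\frac{t^3}{4^t}<\frac1{10s^3}.$$

Each row shares a hub with fewer than $2s^2$ other rows. As $2es^2/(10s^3)<1$, the Lovász local lemma gives a choice with no bad row. By Hall's theorem, each row can then assign three of its five slots to every hub in its support, without using any slot twice.

If $B_{iu}\ne0$, let $P_{iu}$ be the quadratic polynomial with $P_{iu}(0)=B_{iu}$ that vanishes at the two banks $l\in\{1,\dots,5\}$ not assigned to $u$ by row $i$. Otherwise let $P_{iu}=0$. Define $P'_{ju}$ from $B'$ in the same way.

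Every polynomial $g$ of degree at most four satisfies $g(0)=\sum_{l=1}^5c_lg(l)$ with $c=(5,-10,10,-5,1)$. Therefore

$$(BB'^T)_{ij}=\sum_{l=1}^5\ \sum_{\text{slots }\sigma\text{ in bank }l}\ \ \sum_{u\text{ choosing }\sigma}c_l\,P_{iu}(l)\,P'_{ju}(l).$$

Fix a slot. Among the hubs choosing it, each $i$ has at most one with $P_{iu}(l)\ne0$, and each $j$ has at most one with $P'_{ju}(l)\ne0$. With these hubs as labels, the innermost sum is a spiky matrix. Each of its rows involves one column of $B'$, so it has at most $s$ nonzero entries. Finally, $|P_{iu}(l)|=O(|B_{iu}|)$ and $|P'_{ju}(l)|=O(|B'_{ju}|)$. ∎

### A.7 Proof of Theorem 5.1

The matrices $B,B'$ of Step 1 have at most $s=6b^m$ nonzero entries per row and column. Their entries are bounded by the maxima of $|p_0|$, $|p_1|$ and $\lambda^m$ on $[0,2]$. Lemma 5.1 writes $p(L)$ as a sum of $600b^m$ spiky matrices with bounded absolute row sums.

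The positive and negative parts of a spiky matrix are spiky. Indeed, use the factors $|\alpha_i|,|\alpha'_j|$ with the labels $(a_i,\operatorname{sgn}\alpha_i)$ and $(a'_j,\pm\operatorname{sgn}\alpha'_j)$, encoded as integers. Lemma 4.1(ii) therefore gives a layer $T$, with $1200b^m$ heads of dimension $3$ and bounded gain, that agrees with $p(L)$ outside column $o$.

Let $r=p(L)\mathbf1$ and $c_i=\bar r-r_i$, and let $e_o$ be the coordinate vector of $o$. Both $p(L)^\circ$ and $T$ have constant row sums. So row $i$ of $p(L)^\circ-T$ equals

$$c_i\big(\mathbf1^T/n-e_o^T\big)+\sigma e_o^T,$$

where $\sigma$ does not depend on $i$. The numbers $c_i$ and $\sigma$ are bounded independently of the graph.

For any $\theta_i\in[0,1]$, the matrix with rows $\theta_i\mathbf1^T/n+(1-\theta_i)e_o^T$ lies in $\mathcal A_1$, using key $1$ at $o$ and key $0$ elsewhere. Let $w=1+\max_i|c_i|$. Three such heads supply the difference: one of weight $w$ with $\theta_i=(c_i)_+/w$, one of weight $-w$ with $\theta_i=(-c_i)_+/w$, and one of weight $\sigma$ with $\theta_i=0$. The total width is $3600b^m+9\le4000b^m$.

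For every layer $C_t$, orthogonality gives

$$\|C_g-C_t\|_F^2=\|C_g-C_g^\circ\|_F^2+\|C_g^\circ-C_t\|_F^2.$$

For $C_t=p(L)^\circ$, the last term is at most $\|C_g-p(L)\|_F^2=\sum_i(f_i-p(\lambda_i))^2$. ∎

### A.8 Proof of Corollary 6.1

The three-term recurrence for distance matrices on the tree gives, for $k\ge1$,

$$\varphi_k=\sqrt{\frac b\Delta}\ \frac{\sin(k+1)\theta-b^{-1}\sin(k-1)\theta}{\sin\theta},\qquad\text{so}\qquad\varphi_k\sqrt\omega=\sqrt{\frac2\pi}\,\sin\big(k\theta+\vartheta(\theta)\big).$$

Here $\vartheta$ is a smooth argument of $e^{\mathrm i\theta}-b^{-1}e^{-\mathrm i\theta}$. The function $\sqrt\omega$ is smooth on $[0,\pi]$ and vanishes at $0$.

(i) Integrating by parts twice gives

$$\hat f_k=\int_0^{\theta_c}\sqrt{2\omega/\pi}\,\sin(k\theta+\vartheta)\,d\theta=-\sqrt{\frac{2\omega(\theta_c)}\pi}\ \frac{\cos(k\theta_c+\vartheta(\theta_c))}k+O(k^{-2}).$$

The partial sums of $\cos(2k\theta_c+2\vartheta(\theta_c))$ are bounded, so summation by parts yields

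$$\sum_{k>K}\hat f_k^2=\frac{\omega(\theta_c)}{\pi K}+O(K^{-2}).$$

Take $K=\lceil2\log_bW\rceil$. Since $\hat f_k^2=O(k^{-2})$ and $\sum_{k>K}Wb^{-k/2}=O(1)$, both sums in (1) differ from this tail by $O(K^{-2})$.

(ii) Jackson's theorem gives a polynomial of degree $K$ within $O(K^{-r})$ of $f$ on $[0,2]$. This bounds the right sum in (1), and hence the left one, by $O((\log W)^{-2r})$.

For the reverse inequality, fix a smooth function $\chi\ge0$, not identically zero, with compact support in the interior of the support of $\mu$. Let $k=2\lceil\log_b(1400(1+\beta)W)\rceil$ and $f=c\,k^{-r}\chi\varphi_k$. By the formula for $\varphi_k$, this response lies in the unit ball of $C^r[0,2]$ for a small constant $c>0$ independent of $k$. Moreover,

$$\hat f_k=c\,k^{-r}\,\frac2\pi\int\chi\sin^2(k\theta+\vartheta)\,d\theta=\Omega(k^{-r}).$$

The left sum in (1) is at least $\hat f_k^2/2=\Omega((\log W)^{-2r})$. ∎
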